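# Convolutional Compressed Sensing of Spikes and Sines: A Threshold for Frank-Zadoff-Chu Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Frank-Zadoff-Chu (FZC) filter followed by random sampling can replace a random filter for signals that are sparse in time, and for signals that are sparse in frequency. We ask whether it can do so for their sums. Consider length-$N$ mixtures of $K_1$ spikes and $K_2$ sines, and let $K=\max(K_1,K_2)$. A random filter measures them stably with $K\,\mathrm{polylog}\,N$ samples, and so does an FZC filter when $K_1K_2\le N/4$. We prove that when $K_1K_2\ge N^{1+\epsilon}$ and $N$ is large, every FZC filter needs at least $\min(N,KN^c)$ samples, where $c=c(\epsilon)>0$, however the samples are placed and decoded. For $K_2\ge K_1$, similar bounds hold for extended polyphase and standard Golay sequences. The cause is that every chirp, even one with a perfectly flat spectrum, is a sum of $N^\epsilon$ sines and $N^{1-c}$ spikes up to an error $N^{-\tau}$, for any fixed $\tau$ and some $c=c(\epsilon,\tau)>0$. For an FZC sequence of odd prime length, an exact decomposition needs at least $N-1$ terms.**

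## I. Introduction

Compressed sensing (CS) acquires a length-$N$ signal $\mathbf x$ from $M$ noisy linear measurements $\mathbf\Phi\mathbf x$. In convolutional CS the signal is filtered and then subsampled:

$$\mathbf\Phi=\frac1{\sqrt M}\mathbf R_\Omega\mathbf A,\qquad \mathbf A=\frac1{\sqrt N}\mathbf F^*\mathbf\Sigma\mathbf F,\qquad \mathbf\Sigma=\mathrm{diag}(\sigma).\tag{1}$$

Here $\mathbf F$ is the discrete Fourier transform (DFT), the mask $\sigma$ is unimodular, and $\mathbf R_\Omega$ reads the outputs in a list $\Omega$ of $M$ indices. Romberg [2] chose $\sigma$ at random. Li, Gan and Ling [1] showed that FZC, Golay and other deterministic sequences serve equally well for signals that are sparse in time, and that the same operator handles signals that are sparse in frequency.

The examples that motivate [1] come in pairs, such as time-hopping and frequency-hopping transmitters, or point targets and smooth targets. A receiver may meet both members of a pair at once. It is therefore natural to ask whether a deterministic filter can still replace a random one when the signal is a *sum* of spikes and sines.

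We show that for FZC filters the answer changes when the product of the two sparsities passes $N^{1+o(1)}$. Below $N/4$, a nearly linear number of samples suffices. Above $N^{1+\epsilon}$, one needs either a polynomial factor more or all $N$ samples. Random filters have no such transition.

The proof rests on a property of the sequences themselves. An FZC sequence has the smallest possible correlation with every spike and every sine. Nevertheless, a sum of only $N^\epsilon$ sines reproduces it, to any fixed polynomial accuracy, outside a polynomially small fraction of its entries.

Section II reviews the guarantees that follow from known results. Section III states our results and relates them to earlier work. Section IV analyses the sequences, and Section V concludes. The longer proofs are in the appendices.

*Notation:* We write $e(t)=e^{2\pi jt}$ and $\mathbf F(p,q)=e(-pq/N)$, with indices modulo $N$. A *spike* is a multiple of a standard basis vector, and a *sine* is a multiple of a column of $\mathbf F^*$. Products of vectors are entrywise. The Euclidean norm is $\|\cdot\|$, the number of nonzero entries is $\|\cdot\|_0$, and $\|t\|_{\mathbb T}$ is the distance from $t$ to $\mathbb Z$. The coherence $\mu(\mathbf A)$ is the largest modulus of an entry of $\mathbf A$. Sampling lists may contain repetitions. The letter $C$ denotes absolute constants.

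## II. Review of Compressed Sensing of Mixtures

### A. Stable Measurement

*Definition 1 (Mixtures):* Let

$$\mathcal M(K_1,K_2)=\{\mathbf u+N^{-1/2}\mathbf F^*\mathbf v:\ \|\mathbf u\|_0\le K_1,\ \|\mathbf v\|_0\le K_2\},$$

and put $K=\max(K_1,K_2)$. The matrix $\mathbf\Phi$ has the restricted isometry property (RIP) on mixtures if

$$(1-\delta)\|\mathbf x\|^2\le\|\mathbf\Phi\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2\quad\text{for all }\mathbf x\in\mathcal M(K_1,K_2).\tag{2}$$

Its *minimum gain* $g(\mathbf\Phi)$ is the minimum of $\|\mathbf\Phi\mathbf x\|$ over unit vectors in $\mathcal M(K_1,K_2)$.

Condition (2) is the dictionary RIP of [4], with a separate budget for each basis. It concerns the signal rather than its coefficients. When $K_1K_2\ge N$, the splitting into spikes and sines may be ambiguous, as the Dirac comb shows [3]. This ambiguity is no obstacle to (2).

A small minimum gain defeats every decoder. A unit mixture that attains it, observed with noise of norm $g(\mathbf\Phi)$, can give the same data as the zero signal. One of the two is then reconstructed with error at least $1/2$.

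### B. Sufficient Numbers of Samples

We use two published results.

- Haviv and Regev [5, Thm. 4.1]: let $\mathbf V$ be an $N\times N$ matrix and let $\delta,\eta$ be small. For a list of $M=\mathcal O_\delta(\eta^{-1}\log^2(1/\eta)\log N)$ independent uniform indices, with high probability, every $\mathbf z$ satisfies
$$\left|\tfrac1M\|\mathbf R_\Omega\mathbf V\mathbf z\|^2-\tfrac1N\|\mathbf V\mathbf z\|^2\right|\le\tfrac\delta N\|\mathbf V\mathbf z\|^2+\eta\,\mu(\mathbf V)^2\|\mathbf z\|_1^2.$$
- Krahmer and Ward [6]: suppose a real matrix has the ordinary RIP of order at least $40\log(4p/\eta)$ with constant $\delta/4$. After its columns are multiplied by independent random signs, it preserves the squared norms of any $p$ given real vectors within a factor $1\pm\delta$, with probability at least $1-\eta$.

The next theorem is a routine consequence, recorded for comparison.

*Theorem 1:* Fix $\delta\in(0,1)$.

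(a) If $\mu(\mathbf A)=\mathcal O(1)$ and $K_1K_2\le N/4$, then $\mathcal O(K\log^3N)$ random samples give (2) with high probability.

(b) For all $K_1,K_2$, there is a list of $\mathcal O(K\log^4N)$ samples for which a mask of independent random signs gives (2) with high probability.

*Proof:* (a) The inner product of the two parts of $\mathbf x$ has modulus at most $\|\mathbf u\|_1\|\mathbf v\|_1/\sqrt N\le\frac12\|\mathbf u\|\|\mathbf v\|$. Hence $\mathbf z=(\mathbf u;\mathbf v)$ satisfies $\|\mathbf z\|_1^2\le2K\|\mathbf z\|^2\le4K\|\mathbf x\|^2$. Also $\mathbf A\mathbf x=[\mathbf A,\mathbf F^*\mathbf\Sigma]\mathbf z$. List each row of this matrix twice to make it square, and apply [5] with $\eta$ of order $1/K$.

(b) By [5], some list of the stated size gives $\mathbf\Theta=M^{-1/2}\mathbf R_\Omega\mathbf F^*$ the ordinary RIP of order $CK\log N$. Appending $-\Omega$ to the list preserves this and makes $\mathbf\Theta^*\mathbf\Theta$ real. We may then treat the real and imaginary parts of $\mathbf F\mathbf x$ separately. They lie in a union of at most $N^{2K}$ real subspaces of dimension at most $4K$. Apply [6] to $(\mathbf\Theta^*\mathbf\Theta)^{1/2}$ and to $1/4$-nets of the unit spheres of these subspaces. ∎

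## III. Deterministic Filters for Mixtures

### A. Problem Formulation

Is the restriction on $K_1K_2$ in Theorem 1(a) a weakness of the coherence argument, or a property of the filters? We consider the following masks, all of which have $\mu(\mathbf A)=\mathcal O(1)$ by [1].

1. The *FZC sequence* with root $\gamma$ coprime to $N$ is $\sigma_k=e(-\gamma k^2/2N)$ for even $N$, and $\sigma_k=e(-\gamma k(k+1)/2N)$ for odd $N$.
2. The *extended polyphase sequences* [1, (23)–(24)] join a chirp to its conjugate, which makes the filter real.
3. A *standard Golay sequence* [7] of length $2^n$ is $s_k=(-1)^{Q(k)}$, where
$$Q(k)=\sum_{l=1}^{n-1}k_{i_l}k_{i_{l+1}}+\sum_{i=0}^{n-1}c_ik_i+c'.\tag{3}$$
Here $k_i$ are the binary digits of $k$, the list $(i_1,\dots,i_n)$ is any ordering of the digit positions, and $c_i,c'\in\{0,1\}$.
4. The *even extension* [1, (32)] of such a sequence has length $N=2^{n+1}$. It equals $s_k$ for $k<2^n$ and $s_{(-k)\bmod 2^n}$ otherwise.

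The first two families belong to a larger class.

*Definition 2:* A sequence is *piecewise quadratic* if $\{0,\dots,N-1\}$ splits into at most four intervals, on each of which it has the form $e(\alpha k^2+\beta k+\beta')$ with real $\alpha,\beta,\beta'$.

### B. Main Results

*Theorem 2 (Lower bound):* Let $0<\epsilon<1$ and $\tau>0$. There is $c=c(\epsilon,\tau)>0$ such that the following holds for all large $N$. Let $K_1,K_2\le N$ satisfy $K_1K_2\ge N^{1+\epsilon}$, put $M_0=\min(N,KN^c)$, and let $\Omega$ be any list of $M$ indices.

(i) If $\sigma$ is an FZC sequence with any root and $M<M_0$, then $g(\mathbf\Phi)\le N^{-\tau}$.

(ii) If $\sigma$ is piecewise quadratic, $K_2\ge K_1$ and $M<M_0$, then $g(\mathbf\Phi)\le N^{-\tau}$.

(iii) If $\sigma$ is a standard Golay sequence or its even extension, $K_2\ge K_1$ and $M\le M_0/2$, then $g(\mathbf\Phi)\le N^{-\epsilon/5}$.

For example, let $K_1=\lfloor N^a\rfloor$ and $K_2=\lfloor N^b\rfloor$ with $0<a,b<1$. The least number of samples that gives (2) with an FZC filter is $N^{\max(a,b)+o(1)}$ if $a+b<1$. It is larger by a power of $N$ if $a+b>1$. Table I summarizes the comparison.

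**TABLE I.** Samples for the RIP on mixtures

| Mask | $K_1K_2\le N/4$ | $K_1K_2\ge N^{1+\epsilon}$ |
|---|---|---|
| Random signs | $\mathcal O(K\log^4N)$ suffice | $\mathcal O(K\log^4N)$ suffice |
| FZC | $\mathcal O(K\log^3N)$ suffice | $M_0$ needed |
| Extended polyphase | $\mathcal O(K\log^3N)$ suffice | $M_0$ needed if $K_2\ge K_1$ |
| Standard Golay, even extension | $\mathcal O(K\log^3N)$ suffice | $M_0/2$ needed if $K_2\ge K_1$ |

For polyphase masks the transition can be located more closely.

*Theorem 3 (Width of the transition):* Fix $a>0$. Let $\sigma$ be an FZC sequence, or let $\sigma$ be piecewise quadratic and $K_2\ge K_1$. If $N$ is large, $K_1,K_2\le N$, and

$$K_1K_2\ge N\exp\!\big(\sqrt{\log N}\,(\log\log N)^2\big),$$

then every list of $M\le\frac12\min(N,K\log^aN)$ samples has $g(\mathbf\Phi)\le\exp(-\sqrt{\log N})$.

The polyphase bounds come from the following decomposition and its quantitative form, Lemma 2.

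*Theorem 4 (Chirps are nearly mixtures):* For all $\epsilon,\tau>0$ there is $c>0$ such that, for large $N$, every piecewise quadratic sequence can be written as

$$\mathbf s=\mathbf p+\mathbf u+\mathbf r,\tag{4}$$

where $\mathbf p$ is a sum of at most $N^\epsilon$ sines, $\|\mathbf u\|_0\le N^{1-c}$, $\|\mathbf u\|_\infty\le N^\epsilon$ and $\|\mathbf r\|_\infty\le N^{-\tau}$.

No factorization of $N$ is assumed. For prime lengths the remainder cannot be dropped.

*Theorem 5 (Exact decompositions):* Let $N$ be an odd prime and $s_k=e(q(k)/N)$, where $q$ is an integer quadratic polynomial whose leading coefficient is not divisible by $N$. If $\mathbf s\in\mathcal M(K_1,K_2)$, then $K_1+K_2\ge N-1$.

### C. Implications for Acquisition

The signals behind Theorem 2(i) have a simple interpretation. Take a segment of the matched chirp whose length is about $N/B$. The filter compresses it into $B$ outputs, and when $MB<N$ a frequency shift moves these outputs away from all the samples. Described by spikes alone, the segment costs about $N/B$ terms, so this contradicts nothing. Theorem 4 lets us exchange almost all of those spikes for $BN^\epsilon$ sines.

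At the end of the range the failure is complete. For an FZC filter and mixtures of $N^{1-c}$ spikes and $N^{\epsilon+c}$ sines, omitting a single output reduces the minimum gain from $1$ to at most $N^{-\tau}$.

These results are asymptotic and concern the worst case. Our exponents $c$ are very small, so the results do not conflict with the experiments in [1].

### D. Connections With Existing Work

Sensing with redundant dictionaries is treated in [4], [8] for fully random matrices. Krahmer, Needell and Ward [9] give sufficient conditions for subsampled orthonormal systems in terms of a localization factor. Tropp [10] goes past the Donoho-Stark bound [3] by making supports random. We know of no earlier lower bound that separates the filters of [1] from random filters on mixtures.

Theorem 4 is closest to work on matrix rigidity. Alman and Williams [11] showed that the Walsh-Hadamard matrix is a low-rank matrix plus a sparse one. We borrow their idea of replacing a function of a concentrated sum by a low-degree polynomial. Dvir and Liu [12] obtained decompositions into spikes and characters for symmetric functions on $\mathbb Z_d^n$ with $d$ fixed. By further arguments they proved that cyclic DFT and circulant matrices are not rigid, with a subpolynomial saving in rank. Malykhin [13] and Sinai [14] approximated the trigonometric system by low-dimensional spaces in metrics weaker than $L_2$. Malykhin [15] recently obtained a power saving in rank for approximations of every DFT matrix.

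On a cyclic group, low rank alone does not give Theorem 2. The low-rank and sparse parts must both be *circulant* if they are to represent sines and spikes. Theorem 4 provides this for every large $N$, with arbitrary polynomial accuracy.

Its proof expands the phase in binary digits, as in the approximate quantum Fourier transform [16], but with randomized rounding. It then uses Smolyak's truncation of products [17]. The proof of Theorem 5 adapts the divisibility argument for Chebotarëv's theorem; see [18].

## IV. Decomposition Analysis

### A. From Decompositions to Lower Bounds

*Lemma 1:* Let $\mathbf s$ be unimodular and have the form (4). Suppose that $\mathbf p$ is a sum of at most $J$ sines and

$$\|\mathbf u\|_0\le\theta N,\qquad\|\mathbf u\|_\infty\le N,\qquad\|\mathbf r\|\le\eta\sqrt N,\qquad N^{2-\log_2N}\le\eta\le\tfrac16 .$$

Put $h=\lceil\log_2^2N\rceil$, and let $\Gamma\ge1$ satisfy $18h\theta\Gamma\le1$. Let $K\le N$, $KK'\ge JN$ and $M_0=\min(N,\Gamma K)$. Then for every list $\Lambda$ of $M<M_0$ indices there is a nonzero $\mathbf z\in\mathcal M(K,K')$ with

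$$M^{-1/2}\|\mathbf R_\Lambda\mathbf F(\bar{\mathbf s}\mathbf z)\|\le6\eta\sqrt N\,\|\mathbf z\|.\tag{5}$$

If $M\le M_0/2$, the factor $\sqrt N$ may be replaced by $\sqrt2$.

*Proof:* Put $B=\lfloor N/M_0\rfloor$ and $b=\lceil B/h\rceil$. Then $N/B\le2M_0$ and $JB\le K'$. Let $\mathbf w$ be the unit vector proportional to

$$\Big(\frac1b\sum_{\nu=0}^{b-1}e(\nu k/N)\Big)^h .$$

Its DFT is supported in $\{0,\dots,B-1\}$. The displayed function equals $1$ at $k=0$. Outside $E=\{k:\|k/N\|_{\mathbb T}<1/b\}$ its modulus is at most $2^{-h}$. Thus

$$|E|\le3N/b\le6hM_0,\qquad\|\mathbf w1_{E^c}\|\le\sqrt N2^{-h}\le\eta/N.$$

Translate $\mathbf w$ and $E$ together by a uniform cyclic shift. The mean of $|E\cap\operatorname{supp}\mathbf u|$ is at most $6hM_0\theta\le K/3$, and the mean of $\|\mathbf r\mathbf w\|^2$ is at most $\eta^2$. By Markov's inequality we can fix a shift for which these quantities are at most $K$ and $4\eta^2$, respectively. Then

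$$\mathbf z_0=\mathbf p\mathbf w+\mathbf u\mathbf w1_E\in\mathcal M(K,K').$$

The error $\mathbf d=\mathbf w-\bar{\mathbf s}\mathbf z_0=\bar{\mathbf s}(\mathbf r\mathbf w+\mathbf u\mathbf w1_{E^c})$ has norm at most $3\eta$. In particular $\|\mathbf z_0\|\ge1/2$.

Now let $\mathbf z_\nu(k)=e(\nu k/N)\mathbf z_0(k)$, which also lies in $\mathcal M(K,K')$. The vector $\mathbf F(\bar{\mathbf s}\mathbf z_\nu)$ is the shift by $\nu$ of $\mathbf F\mathbf w-\mathbf F\mathbf d$. For at least $N-MB\ge1$ values of $\nu$, the shift of $\mathbf F\mathbf w$ vanishes on $\Lambda$. Summed over all $\nu$, the energy of the shifted $\mathbf F\mathbf d$ on $\Lambda$ is $MN\|\mathbf d\|^2$. Hence some $\nu$ satisfies

$$\frac1M\|\mathbf R_\Lambda\mathbf F(\bar{\mathbf s}\mathbf z_\nu)\|^2\le\frac{9\eta^2N}{N-MB}.$$

This proves (5). If $M\le M_0/2$, then $N-MB\ge N/2$, which gives the last claim. ∎

There are two ways to turn (5) into a bound on $g(\mathbf\Phi)$. In both, $K'=\min(K_1,K_2)$.

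*1) Any mask, with $K_2\ge K_1$.* Take $\mathbf s=\bar\sigma$, $\Lambda=-\Omega$ and $\mathbf x=N^{-1/2}\mathbf F^*\mathbf z$. The DFT exchanges spikes and sines, so $\mathbf x\in\mathcal M(K_1,K_2)$. Moreover $\|\mathbf x\|=\|\mathbf z\|$ and

$$(\mathbf A\mathbf x)(t)=\mathbf F(\bar{\mathbf s}\mathbf z)(-t).\tag{6}$$

*2) An FZC mask, with $K_1\ge K_2$.* The formula for $\sigma_k$ is $N$-periodic and satisfies $\sigma_{k+l}=\sigma_k\sigma_le(-\gamma kl/N)$. Summing over $k$ shows that the filter $\mathbf a=N^{-1/2}\mathbf F^*\sigma$ obeys $a_0=\sigma_la_{-\gamma l}$. By Parseval's identity it is therefore unimodular.

Let $\gamma\gamma'\equiv1\pmod N$ and $s_k=\sigma_{\gamma'k}$, which is a quadratic phase. The same identities give $a_{t-k}=a_t\bar s_ke(-\gamma'kt/N)$. Consequently

$$(\mathbf A\mathbf x)(t)=a_t\,\mathbf F(\bar{\mathbf s}\mathbf x)(\gamma't),\tag{7}$$

and we take $\Lambda=\gamma'\Omega$ and $\mathbf x=\mathbf z$.

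In both cases the left side of (5) equals $\|\mathbf\Phi\mathbf x\|$. It remains to decompose the sequences.

### B. Polyphase Sequences

*Lemma 2:* Let $N\ge2$ and $n=\lceil2\log_2N\rceil$, and let $m\ge1$ and $1\le D\le n$ be integers. For every piecewise quadratic $\mathbf s$ there is a sum $\mathbf p$ of at most $(2mn/D)^{CD}$ sines, with $\|\mathbf p\|_\infty\le(2mn/D)^{CD}$, such that $|s_k-p_k|\le2^{-mD}$ for all but at most

$$40N\exp\Big(-\frac{D^2}{10^4\,4^m\,n}\Big)$$

indices $k$.

The proof is in Appendix B. When applying the lemma, we let $\mathbf u$ be the restriction of $\mathbf s-\mathbf p$ to the exceptional indices, and $\mathbf r$ its restriction to the others.

*Proof of Theorem 4:* For a small $\xi>0$, take $D=\lceil\xi n\rceil$ and $m=\lceil\tau/\xi\rceil$. Then $2^{-mD}\le N^{-\tau}$. Since $\xi\log(2m/\xi)\to0$ as $\xi\to0$, we can fix $\xi$ so that $(2mn/D)^{CD}\le N^{\epsilon/2}$ for large $N$. The number of exceptions is at most $40N\exp(-10^{-4}4^{-m}\xi^2n)$, which is at most $N^{1-c}$ for some $c>0$. ∎

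*Proof of Theorem 2(i) and (ii):* The sequences $\mathbf s$ in (6) and (7) are piecewise quadratic. Apply Theorem 4 with $\tau+1$ in place of $\tau$, and call its exponent $2c$. For large $N$, Lemma 1 applies with $J=N^\epsilon$, $\theta=N^{-2c}$, $\Gamma=N^c$ and $\eta=N^{-\tau-1}$. It gives $g(\mathbf\Phi)\le6N^{-\tau-1/2}\le N^{-\tau}$. ∎

*Proof of Theorem 3:* In Lemma 2 take $m=1$ and $D=\lceil200\sqrt{(a+3)n\log n}\rceil$. This yields

$$J=\exp\big(\mathcal O_a(\sqrt n\log^{3/2}n)\big),\qquad\theta=40n^{-a-3},\qquad\eta=2^{-D}.$$

For large $N$, Lemma 1 applies with $\Gamma=\log^aN$. It gives $g(\mathbf\Phi)\le6\sqrt2\cdot2^{-D}\le\exp(-\sqrt{\log N})$. ∎

*Remark 1:* With $m=1$ and $D=\lceil600\sqrt n\rceil$, Lemma 2 shows that $\exp(\mathcal O(\sqrt{\log N}\log\log N))$ sines match any chirp to within $o(1)$ on 99% of its entries.

*Remark 2:* The bound $N^{-\tau}$ in Theorem 2(i) cannot be replaced by zero. Let $N$ be an odd prime, and let $\Omega$ omit exactly one output. By (7), the kernel of $\mathbf\Phi$ is spanned by a chirp. Theorem 5 then gives $g(\mathbf\Phi)>0$ whenever $K_1+K_2\le N-2$.

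### C. Golay Sequences

*Lemma 3:* For $0<\epsilon<1$ there is $c>0$ such that, for large $N$, every standard Golay sequence or even extension of length $N$ has the form (4), where $\mathbf p$ is a sum of at most $N^\epsilon$ sines and

$$\|\mathbf u\|_0\le N^{1-2c},\qquad\|\mathbf u\|_\infty\le N,\qquad\|\mathbf r\|\le2N^{-\epsilon/4}\sqrt N.$$

*Proof:* Write $\|\mathbf f\|_{\mathrm W}=N^{-1}\|\mathbf F\mathbf f\|_1$. This norm is submultiplicative. First let $N=2^n$.

Let $Q$ be the integer-valued function (3), let $\bar Q$ be its mean over $k$, and put $Q_0=Q-\bar Q$. In the signs $y_i=(-1)^{k_i}$, the function $Q_0$ is a quadratic polynomial whose coefficients have absolute sum at most $2n$.

Fix a small $\xi>0$, and put $D=\lceil\xi n\rceil$ and $W=2^{-1/\xi}D/9$. Changing one digit changes $Q$ by at most $3$. By McDiarmid's inequality, the set $S=\{k:|Q_0(k)|>W\}$ has size at most $2N\exp(-2W^2/9n)$, which is at most $N^{1-c'}$ for some $c'=c'(\xi)>0$. Define

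$$\mathbf f=e(\bar Q/2)\sum_{r<D}\frac{(\pi jQ_0)^r}{r!}.$$

Outside $S$, Taylor's theorem gives $|s_k-f_k|\le(\pi eW/D)^D\le1/N$. Also, $\mathbf f$ is a combination of products $y_I=\prod_{i\in I}y_i$ with $|I|\le2D$. Its coefficients have absolute sum at most $\sum_{r<D}(2\pi n)^r/r!\le(e^{2\pi}n/D)^D$.

To bound $\|y_I\|_{\mathrm W}$, note that

$$N^{-1}|\mathbf Fy_I(\nu)|=\prod_{i\in I}|\sin(\pi2^i\nu/N)|\prod_{i\notin I}|\cos(\pi2^i\nu/N)|.$$

The factor with index $i$ depends only on $\nu\bmod2^{n-i}$. Split the digit positions into blocks, namely the singletons of $I$ and the maximal runs outside $I$. We sum over $\nu$ one block at a time, in increasing order of position.

For a block $\{i,\dots,i+l-1\}$, fixing $\nu\bmod2^{n-i-l}$ fixes all later factors. The quantity $t=2^i\nu/N$ then runs through $2^l$ equally spaced points modulo $1$. A singleton of $I$ contributes at most $\sqrt2$. A run contributes

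$$\sum_t\left|\frac{\sin\pi2^lt}{2^l\sin\pi t}\right|\le\sum_t\min\Big(1,\frac1{2^{l+1}\|t\|_{\mathbb T}}\Big)\le l+2.$$

There are at most $2D+1$ runs, of total length at most $n$. The arithmetic-geometric mean inequality gives $\|y_I\|_{\mathrm W}\le2^D(2+n/D)^{2D+1}$. Hence $\|\mathbf f\|_{\mathrm W}\le(2n/D)^{CD}\le N^{\epsilon/5}$ if $\xi$ is small enough.

For the even extension, continue $\mathbf f$ periodically and replace it by

$$\tfrac12(1+y_n)f_k+\tfrac12(1-y_n)f_{-k},$$

where $y_n$ is the sign of the new leading digit. The exceptional set at most doubles, and the calculation above gives $\|y_n\|_{\mathrm W}=\mathcal O(n)$. In both cases, therefore, $\|\mathbf f\|_{\mathrm W}\le N^{\epsilon/4}$ and the error outside the exceptional set is at most $2/N$.

Let $\mathbf p$ consist of the $\lfloor N^\epsilon\rfloor$ largest Fourier terms of $\mathbf f$. Every discarded coefficient has modulus at most $N^{-\epsilon}\|\mathbf f\|_{\mathrm W}$, so

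$$N^{-1}\|\mathbf f-\mathbf p\|^2\le N^{-\epsilon}\|\mathbf f\|_{\mathrm W}^2\le N^{-\epsilon/2}.$$

Take $\mathbf u$ to be the restriction of $\mathbf s-\mathbf f$ to the exceptional set. Then $\|\mathbf u\|_\infty\le1+N^{\epsilon/4}$, and all the stated bounds follow. ∎

*Proof of Theorem 2(iii):* Combine Lemmas 1 and 3 with (6), taking $\Gamma=N^c$ and $\eta=2N^{-\epsilon/4}$. For large $N$ we obtain $g(\mathbf\Phi)\le12\sqrt2N^{-\epsilon/4}\le N^{-\epsilon/5}$. The smaller of the two exponents $c$ serves for all parts of Theorem 2. ∎

## V. Conclusions

For mixtures of spikes and sines, an FZC filter matches a random filter up to logarithms when $K_1K_2\le N/4$. When $K_1K_2\ge N^{1+\epsilon}$, it needs at least $\min(N,KN^c)$ samples. Extended polyphase and standard Golay masks show the same transition when $K_2\ge K_1$. Coherence does not detect this, since the FZC filter has the best possible coherence with both bases.

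We have not determined the exact number of samples above the threshold. Our method also says nothing about $m$-sequences or Legendre sequences. Theorem 1(b) shows that most bipolar masks avoid the transition, and it remains open to name one explicitly.

## Appendix A: A Smoothing Kernel

For an integer $\ell\ge2$, let $G$ be the probability density proportional to $(\sin\pi y/\pi y)^{2\ell}$. It is even, and its Fourier transform vanishes outside $[-\ell,\ell]$. Since $\sin\pi y/\pi y\ge2/\pi$ for $|y|\le1/2$, the normalizing factor is at most $(\pi/2)^{2\ell}$. Thus $G(y)\le(2|y|)^{-2\ell}$, and

$$\int_{|y|\ge Y}G(y)\,dy\le Y^{-\ell}\qquad(Y>0).\tag{8}$$

*Sawtooth functions.* For $b\in[0,1)$, let $\rho_b(t)=t-\lfloor t+b\rfloor$. This function has period $1$, takes values in $[-b,1-b)$, and is congruent to $t$ modulo $1$. For integers $q\ge0$, put

$$h_{b,q}(t)=\int\rho_b(t-2^{-q}y)G(y)\,dy.$$

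This is a trigonometric polynomial of degree at most $\ell2^q$, bounded by $1$. The sawtooth is linear within distance $d=\|t+b\|_{\mathbb T}$ of $t$. Since $G$ is even, (8) gives

$$|h_{b,q}(t)-\rho_b(t)|\le(2^qd)^{-\ell}.\tag{9}$$

If $t$ is fixed and $b$ is uniform, then $d$ is uniform on $[0,1/2]$. Also $\rho_b(t)$ has mean zero and ranges over an interval of length at most $1$.

*Truncated exponentials.* Let $f$ have period $1$, equal $e(\kappa t)$ on a subinterval of $[0,1)$, and vanish on the rest of $[0,1)$. For $V\ge1$, the function

$$f_V(t)=\int f(t-y/V)\,e(\kappa y/V)\,G(y)\,dy$$

is bounded by $1$. It is a trigonometric polynomial whose frequencies $\nu$ satisfy $|\nu-\kappa|\le\ell V$. Suppose that $t$ is at distance at least $d$ from both endpoints, modulo $1$. Then the integrand equals $f(t)G(y)$ for $|y|<Vd$, and so

$$|f_V(t)-f(t)|\le2(Vd)^{-\ell}.\tag{10}$$

## Appendix B: Proof of Lemma 2

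Set

$$\ell=m+1,\quad W=\frac{2^{-m}D}{70},\quad\theta=e^{-W^2/2n},\quad L=(2n/D)^{30D},\quad H=\lceil18\log_2L\rceil.$$

Each of $2^{-n/2}$, $1/L$ and $1/N$ is at most $\theta$. In Steps 1–4 we approximate $e(\alpha k^2)$ using arbitrary real frequencies. Step 5 moves them to the DFT grid.

*Step 1: A small representative of the phase.* Choose $b_1,\dots,b_n$ and $b'_0,\dots,b'_{n-1}$ independently and uniformly in $[0,1)$. For $0\le k<N$, define

$$X_0=0,\qquad X_i=\rho_{b_i}(2^{-i}k)\quad(1\le i\le n),\qquad Z_i=\rho_{b'_i}(2^i\alpha k)\quad(0\le i<n).$$

All probabilities below refer to a fixed $k$. The numbers $v_i=2^{-i}k-X_i$ are integers. So are

$$z_i=v_i-2v_{i+1}=2X_{i+1}-X_i,$$

and $|z_i|\le2$. Telescoping gives $k=\sum_{i<n}2^iz_i+2^nv_n$.

The probability that $v_n\ne0$ is $k2^{-n}\le2^{-n/2}$. When $v_n=0$,

$$\alpha k^2=\sum_{i<n}z_i\,2^i\alpha k\equiv Q:=\sum_{i<n}(2X_{i+1}-X_i)Z_i\pmod1.$$

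Given $b_1,\dots,b_n$, the summands of $Q$ are independent, have mean zero, and range over intervals of length at most $2$. Hoeffding's inequality yields $\Pr(|Q|>W)\le2\theta$.

*Step 2: A low-degree polynomial.* Let $T=\sum_{r<D}(2\pi jQ)^r/r!$. If $|Q|\le W$, then

$$|e(Q)-T|\le(2\pi eW/D)^D\le\tfrac142^{-mD}.\tag{11}$$

Rename the $2n$ sawtooth variables as $Y_l=\rho_{b_l}(\omega_lk)$, $1\le l\le2n$. The distances $d_l=\|\omega_lk+b_l\|_{\mathbb T}$ are independent and uniform on $[0,1/2]$.

The expression $T$ is a fixed polynomial of degree at most $2D$ in the $Y_l$. It has at most $\binom{2n+2D}{2D}\le L$ monomials. The coefficients of $Q$ have absolute sum at most $3n$, so those of $T$ have absolute sum at most

$$\sum_{r<D}\frac{(6\pi n)^r}{r!}\le(e^{6\pi}n/D)^D\le L.$$

*Step 3: Truncating each monomial.* Consider a monomial $\prod_{l\in I}Y_l^{r_l}$, where $r_l\ge1$ and $\sum r_l\le2D$. Define

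$$\Delta_{l,0}=h_{b_l,0}^{\,r_l},\qquad\Delta_{l,q}=h_{b_l,q}^{\,r_l}-h_{b_l,q-1}^{\,r_l}\quad(q\ge1),$$

all evaluated at $\omega_lk$. By (9), almost surely

$$Y_l^{r_l}=\sum_{q\ge0}\Delta_{l,q},\qquad|\Delta_{l,q}|\le2r_l(2/d_l)^\ell2^{-\ell q}.$$

For $q=0$ the bound holds because its right side exceeds $1$. Replace the monomial by

$$\sum_{\substack{(q_l)_{l\in I}\\ \sum q_l\le H}}\ \prod_{l\in I}\Delta_{l,q_l},\tag{12}$$

and let $P(k)$ be the result of doing so throughout $T$. The truncation rule does not depend on $k$.

Put $\Pi_I=\prod_{l\in I}(2/d_l)$. Since

$$\sum_{\sum q_l>H}2^{-\ell\sum q_l}\le2^{|I|}2^{-(\ell-1)H}\qquad\text{and}\qquad\prod_{l\in I}4r_l\le4^{2D},$$

the error in (12) is at most $4^{2D}\Pi_I^\ell2^{-mH}$.

We have $\mathbb E(2/d_l)^{1/2}=4$, so $\Pr(\Pi_I>L^6)\le4^{2D}L^{-3}\le L^{-2}$. Thus, except with probability $1/L$, every monomial has $\Pi_I\le L^6$. In that event

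$$|T-P(k)|\le L\cdot4^{2D}L^{6(m+1)-18m}\le L^{-4m}\le\tfrac142^{-mD}.\tag{13}$$

By Step 1, (11) and (13), each $k$ satisfies $|e(\alpha k^2)-P(k)|\le\frac122^{-mD}$ with probability at least $1-4\theta$. Averaging over $k$, we can fix the offsets so that this fails for at most $4\theta N$ indices.

*Step 4: Counting frequencies.* The trigonometric polynomial $\Delta_{l,q}$ has at most $3\ell r_l2^q$ terms. Each coefficient has modulus at most $2$, since $|\Delta_{l,q}|\le2$ everywhere. A product in (12) therefore has at most $(3\ell)^{2D}2^H$ terms, and there are at most $2^{H+2D}$ such products.

Hence $P(k)=\sum_\omega c_\omega e(\omega k)$, where both the number of terms and $\sum|c_\omega|$ are at most

$$J:=L(12\ell)^{2D}4^H\le(2mn/D)^{CD}.$$

Multiplication by $e(\beta k+\beta')$ changes neither bound.

*Step 5: Moving to the DFT grid.* Construct such a sum $P_E$ for each of the at most four intervals $E=\{k',\dots,k''\}$ of Definition 2. Each exponential in $1_EP_E$ can be written as

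$$1_E(k)e(\omega k)=e(\lfloor N\omega\rfloor k/N)\,f(k/N),$$

where $f$ is the truncated exponential on $[k'/N,k''/N]$ with $\kappa=N\omega-\lfloor N\omega\rfloor$. Replace every such $f$ by $f_V$ with $V=J^2$, and let $\mathbf p$ be the resulting sum over all the intervals.

Then $\mathbf p$ is a sum of at most $4J(2\ell J^2+1)$ sines, and $\|\mathbf p\|_\infty\le4J$. Both bounds are at most $(2mn/D)^{CD}$ for a larger $C$. If $k$ is at cyclic distance at least $N/J$ from all endpoints, (10) bounds the additional error by

$$4J\cdot2J^{-\ell}=8J^{-m}\le\tfrac122^{-mD}.$$

The total number of exceptional indices is at most $16\theta N+8(2N/J+1)\le40\theta N$. Since $W^2/2n=D^2/(9800\cdot4^mn)$, the lemma follows. ∎

## Appendix C: Proof of Theorem 5

Let $\zeta=e(1/N)$ and $\lambda=\zeta-1$. Let $\mathcal R$ be the localization of $\mathbb Z[\zeta]$ at the prime ideal $(\lambda)$. It is a discrete valuation ring with residue field $\mathbb F_N$. We may assume that $q$ has nonnegative coefficients. Call its leading coefficient $q_2$.

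Suppose that $K_1+K_2\le N-2$, and let $2h$ be the even member of $\{K_2,K_2+1\}$. Then $\mathbf s$ agrees, on a set $E\subseteq\{0,\dots,N-1\}$ of size $2h+1$, with a combination of $2h$ distinct sines $\zeta^{tk}$.

Choose a nonzero $(w_k)\in\mathcal R^E$ with $\sum_kw_k\zeta^{tk}=0$ for these $2h$ frequencies $t$. Scale it so that some $w_k$ is a unit. Necessarily $\sum_kw_ks_k=0$.

The polynomial $\sum_kw_k(1+Y)^k$ is divisible in $\mathcal R[Y]$ by the monic polynomial $\prod_t(Y-(\zeta^t-1))$, whose roots all lie in $\lambda\mathcal R$. Comparing coefficients gives $\sum_kw_k\binom ki\in\lambda^{2h-i}\mathcal R$ for $i\le2h$. It follows that

$$\sum_kw_kf(k)\in\lambda^{2h-d}\mathcal R\tag{14}$$

for every integer-valued polynomial $f$ of degree $d\le2h$.

In particular, the moments $m_i=\sum_kw_kk^i$ vanish modulo $\lambda$ for $i<2h$. The Vandermonde matrix of $E$ is invertible over $\mathbb F_N$, so $m_{2h}$ is a unit.

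Now expand

$$\sum_kw_ks_k=\sum_{i\ge0}\lambda^i\sum_kw_k\binom{q(k)}i.$$

The terms with $i>h$ lie in $\lambda^{h+1}\mathcal R$. By (14), the terms with $i<h$ lie in $\lambda^{2h-i}\mathcal R\subseteq\lambda^{h+1}\mathcal R$. Since $h<N$, the number $h!$ is a unit, and the term with $i=h$ is congruent to $\lambda^hq_2^hm_{2h}/h!$ modulo $\lambda^{h+1}$. This is nonzero, a contradiction. ∎
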